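# The Largest Gain of Multiproposal Elliptical Slice Sampling for Smooth Log-Concave Likelihoods

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much Multiproposal Elliptical Slice Sampling can gain over Elliptical Slice Sampling when the prior is standard Gaussian on $\mathbb R^n$ and the negative log-likelihood is convex with Hessian at most $\kappa$. We use two criteria: the mean squared sine of the jump angle and, for sign-symmetric likelihoods, the warm-start mixing time of bounded even observables. Under both, no number of proposals and no transition matrix gains more than $R=1+\sqrt\kappa+\kappa^{1/4}n^{1/8}$, up to logarithmic factors. For $\kappa=n^\zeta$ with $|\zeta|<1/2$, we construct a sign-symmetric likelihood on which $M$ proposals gain $\min(M,R)$, up to a factor $n^{o(1)}$. In particular, for $\kappa=1$, where the posterior has condition number at most 2, the largest gain is $n^{1/8+o(1)}$, and the speed-up can be essentially linear in $M$ until this value is reached.

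## 1 Introduction

Multiproposal Markov chain Monte Carlo methods spend parallel computing power on several candidate states per step. Whether this pays off depends on how fast mixing improves with the number $M$ of candidates, and on where the improvement stops. For Gaussian random-walk proposals on well-conditioned log-concave targets, the gain in spectral gap is at most polylogarithmic in $M$ and the dimension (Pozza and Zanella, 2024).

Elliptical Slice Sampling (ESS; Murray et al., 2010) applies to posteriors with a Gaussian prior. After whitening, these have the form
$$\mu(dx)\propto e^{-\Phi(x)}\gamma(dx),\qquad \gamma=\mathcal N(0,\mathrm{Id}_n).$$
The algorithm draws an ellipse through the current state and searches it for a point above a random likelihood level, using the shrinking bracket of Neal (2003). Senn et al. (2026) introduced Multiproposal Elliptical Slice Sampling (MESS), which tests $M$ angles per round and chooses among the valid ones with a doubly stochastic matrix. In their experiments mixing improves with $M$ and then saturates. They leave open how this depends on the geometry of the likelihood.

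In this article, we address the question for the class $\mathcal F(n,\kappa)$ of $C^2$ potentials with $0\preceq\nabla^2\Phi\preceq\kappa\,\mathrm{Id}$. The answer is governed by
$$R=R(n,\kappa)=1+\sqrt\kappa+\kappa^{1/4}n^{1/8}.\tag{1}$$

First, we prove that $R$ bounds the gain over ESS, up to logarithms, for every rule that moves on the slice of the ellipse and preserves its uniform distribution. The bound holds for the mean squared sine of the jump angle and, when $\Phi$ is even, for the warm-start mixing time of bounded even observables.

Second, for $\kappa=n^\zeta$ with $|\zeta|<1/2$, we construct an even potential on which MESS with uniform selection needs $R^2/\min(M,R)$ iterations, up to a factor $n^{o(1)}$. On the same target, the preconditioned Crank–Nicolson algorithm (pCN; Cotter et al., 2013) needs at least $R^{2-o(1)}$ iterations for every step size. Taking $\zeta<0$ gives a polynomial gain on posteriors whose condition number tends to one.

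Section 2 establishes the ceiling and Section 3 gives the construction. We discuss earlier work in Section 4 and the limitations of the results in Section 5. The lemmas are proved in the appendices.

## 2 A ceiling on the gain

We first fix the samplers and the criteria, and then prove the bound. In this section and in Appendices A–D, $c$ and $C$ denote positive universal constants whose values may change.

### 2.1 The samplers and the criteria

Let $h=\log(d\mu/d\gamma)$. A stationary step starts from independent $X\sim\mu$, $\nu\sim\gamma$ and $\alpha\sim\mathcal U(0,2\pi]$, and from a level $\ell$ such that $h(X)-\ell$ is an independent standard exponential variable. Put
$$X_\theta=X\cos\theta+\nu\sin\theta,\qquad H(\theta)=h(X_\theta).$$
The ellipse is $\xi(\varphi)=X_{\varphi-\alpha}$, and the slice is $S=\{\varphi\in(0,2\pi]:h(\xi(\varphi))\ge\ell\}$.

We write $\mathbb E_0$ for expectations in which $X\sim\gamma$ instead. Thus $\mathbb E[\,\cdot\,]=\mathbb E_0[e^{H(0)}\,\cdot\,]$ for functions of $(X,\nu)$. Under $\mathbb P_0$, the law of $(X_\theta)_\theta$ is invariant under shifts and reflections of $\theta$. The triple $(\xi,\ell,\alpha)$ therefore has law $\mathbb P_0(d\xi)\,e^\ell\,\mathbb I\{\alpha\in S\}\,d\ell\,d\alpha/2\pi$. In particular, $\alpha$ is uniform on $S$ given $(\xi,\ell)$.

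**Definition 2.1 (On-slice sampler).** An on-slice sampler moves from $X=\xi(\alpha)$ to $X'=\xi(\alpha')$, where $\alpha\mapsto\alpha'$ is a Markov kernel on $S$ that may depend on $(\xi,\ell)$ and preserves the uniform distribution on $S$.

MESS starts with the bracket $B=(0,2\pi]$ and draws $M$ uniform angles from $B$. If none lies in $S$, it cuts $B$ at these angles, keeps the piece containing $\alpha$, and repeats. Otherwise it moves according to a doubly stochastic matrix indexed by $\alpha$ and the valid angles, in sorted order. All these angles produce the same brackets (Senn et al., 2026, Lemma 2.2), so $\alpha$ is conditionally uniform among them. Hence MESS is an on-slice sampler for every $M$ and every such matrix, symmetric or not.

Let $P_M$ denote MESS with uniform selection, so that $P_1$ is ESS. Condition on $(\xi,\ell)$, on the unsuccessful rounds, and on the next round being the last. Then $\alpha$ and $\alpha'$ are independent and uniform on $S\cap B$. It follows that $P_M$ is self-adjoint and positive semidefinite on $L^2(\mu)$.

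**Definition 2.2 (Criteria).** The jump size of a sampler $P$ is
$$J(P)=\mathbb E\sin^2(\alpha'-\alpha).$$
If $\Phi$ is even, the mixing time $T_\epsilon(P)$ is the least integer $T\ge1$ such that $\|P^Tf\|_{L^2(\mu)}\le\epsilon$ for all even $f$ with $|f|\le1$ and $\mu(f)=0$.

The quantity $J$ is an angular version of the mean squared jump distance that gives no credit to the move $x\mapsto-x$. If a coordinate $x_j$ enters neither $\Phi$ nor the selection rule, the lag-one autocorrelation of $x_j^2$ is $1-J$.

After $T_\epsilon$ steps from an initial density $\rho$ with respect to $\mu$, each $f$ in the definition has bias at most $\epsilon\|\rho\|_{L^2(\mu)}$. We leave out odd observables because a random sign flip removes their bias without evaluating the likelihood.

**Proposition 2.1 (Ceiling).** *Let $\Phi\in\mathcal F(n,\kappa)$ and let $P$ be any on-slice sampler.*

*(a) We have $J(P)\le CR\log^2(2R)\,J(P_1)$.*

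*(b) If $\Phi$ is even and $0<\epsilon\le1/10$, then*
$$T_{2\epsilon}(P_1)\le CY\log^2Y,\qquad\text{where } Y=R\,T_\epsilon(P)/\epsilon^2.$$

### 2.2 Proof of the ceiling

Let $K=\mathbb E h(X)$ be the relative entropy of $\mu$ with respect to $\gamma$, and let $I=\mathbb E|\nabla\Phi(X)|^2$ be the relative Fisher information. The idea is that the slice lies within an angle of about $K^{-1/2}$ of $\pm X$, while its arcs have length at least about $I^{-1/2}$. There are then only about $\sqrt{I/K}$ arcs for additional proposals to find, and convexity bounds this ratio.

We use two kinds of test functions on the ellipse: $F(\varphi)=f(\xi(\varphi))$ for bounded $f$, which we denote simply by $f$, and $F_\circ(\varphi)=e^{2i\varphi}/2$. Set $\Delta_\theta=|F(\alpha+\theta)-F(\alpha)|$, which equals $|\sin\theta|$ for $F_\circ$. Define
$$\mathcal V(F)=\mathbb E\operatorname{Var}_S F,\qquad \mathcal E_M(F)=\tfrac12\mathbb E|F(\alpha')-F(\alpha)|^2,$$
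where the variance is under the uniform distribution on $S$ and $\alpha'$ is produced by $P_M$. Define also
$$a(\theta)=\mathbb P(H(\theta)\ge\ell)=\mathbb E_0\min(e^{H(0)},e^{H(\theta)}),\qquad b_F(\theta)=\mathbb E\big[\mathbb I\{H(\theta)\ge\ell\}\Delta_\theta^2\big].$$
Both are even in $\theta$, and $a(\theta)$ is the acceptance rate of pCN with angle $\theta$.

**Lemma 2.1 (Shrinking visits every scale).** *For every $M\ge1$ and $0<\delta\le\pi/2$,*
$$\frac1\delta\int_0^\delta b_F(\theta)\,d\theta\le C\,\mathcal E_M(F).$$

**Lemma 2.2 (Long moves).** *For all $\theta$, $a(\theta)\le\exp(-K\sin^2\theta/4)$. For $0\le\theta\le\pi/2$, $a(\pi-\theta)\le a(\theta)$.*

**Lemma 2.3 (Arc length).** *Let $\tau=\min\big(1,\inf\{\theta>0:|H(\theta)-H(0)|\ge1\}\big)$. For $p\ge1$ and $A=Cp^{3/2}(1+\kappa+I)^{1/2}$,*
$$\mathbb E\big[\tau^{-2}\,\mathbb I\{\tau^{-1}>A\}\big]\le A^2e^{-2p}.$$

**Lemma 2.4 (Reverse log-Sobolev inequality).** *With $G=\mathbb E\|\nabla^2\Phi(X)\|_{\rm HS}^2$, we have $I^2\le2K(I+G)$. Moreover,*
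$$I\le2(1+\kappa)K+2\sqrt\kappa\,n^{1/4}K^{3/4}.$$

*Proof of Proposition 2.1.* Put $D=1+K$. Lemma 2.4 gives
$$1+\kappa+I\le CR^2D.\tag{2}$$
We treat two cases together. In the first, $F=F_\circ$, $W(\theta)=\sin^2\theta$ and $w=1/D$. In the second, $\Phi$ and $f$ are even, $|f|\le1$, $W=4$ and $w=1$. In both, $\Delta_\theta^2\le W(\theta)$. We claim that, for every $p\ge1$,
$$\mathcal V(F)\le Cp^2R\,\big(\mathcal E_1(F)+we^{-p}\big).\tag{3}$$

Let $S^+$ be the slice at level $\ell-1$, so that $|S^+|\ge\tau$. Centering $F$ at its mean over $S^+$ and applying Jensen's inequality gives
$$\mathcal V(F)\le\int_0^{2\pi}\mathbb E\big[\tau^{-1}\,\mathbb I\{H(\theta)\ge\ell-1\}\Delta_\theta^2\big]d\theta.$$
Given $(X,\nu)$, the event $H(\theta)\ge\ell-1$ is at most $e$ times as likely as $H(\theta)\ge\ell$. Split the expectation according to whether $\tau^{-1}\le A$. The Cauchy–Schwarz inequality and Lemma 2.3 yield
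$$\mathcal V(F)\le eA\int_0^{2\pi}\Big(b_F(\theta)+e^{-p}W(\theta)\sqrt{a(\theta)}\Big)d\theta.$$

On $[0,\pi/2]$ we have $b_F(\pi-\theta)\le b_F(\theta)$. This follows from Lemma 2.2 in the first case and from $X_{\pi-\theta}=-X_{-\theta}$ in the second. Thus $\int_0^{2\pi}b_F\le4\int_0^{\pi/2}b_F$.

Let $\delta=\min(\pi/2,\pi\sqrt{2p/K})\le C\sqrt{p/D}$. Lemma 2.1 gives $\int_0^\delta b_F\le C\delta\,\mathcal E_1(F)$. Lemma 2.2 gives $b_F\le Wa\le e^{-p}W\sqrt a$ on $(\delta,\pi/2]$, and also $\int_0^{2\pi}W\sqrt a\le Cw/\sqrt D$. Since $A\le Cp^{3/2}R\sqrt D$ by (2), we obtain (3).

*(a)* Given $(\xi,\ell)$, both $\alpha$ and $\alpha'$ are uniform on $S$, so $J(P)\le4\mathcal V(F_\circ)$. By shift invariance, for $\theta>0$,
$$1-a(\theta)=\tfrac12\mathbb E_0|e^{H(\theta)}-e^{H(0)}|\le\tfrac\theta2\,\mathbb E|H'(0)|\le\tfrac\theta2\sqrt I.$$
Lemma 2.1 with $\delta=1/(1+\sqrt I)$ now gives $J(P_1)=2\mathcal E_1(F_\circ)\ge c/(R^2D)$. The claim follows from (3) with $p=2\log(2R)$.

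*(b)* Assume that $T=T_\epsilon(P)$ is finite. Let $f$ be as in Definition 2.2, and put $g=\sum_{j<T}P^jf$, so that $g-Pg=f-P^Tf$. The difference $g(X)-g(X')$ has mean zero given $(\xi,\ell)$. Its second moment is $2\langle g,g-Pg\rangle\le4T\|f\|^2$. Subtracting from $f$ its mean over $S$ therefore gives
$$\|f\|^2-\epsilon\|f\|\le\mathbb E\big[f(X)(g(X)-g(X'))\big]\le2\|f\|\sqrt{T\,\mathcal V(f)}.$$
Hence $\|f\|\le\epsilon+2\sqrt{T\mathcal V(f)}$. This also applies to $P_1^kf$, which is even, centered and bounded by one. Positivity and the spectral theorem give, for every $M$,
$$\mathcal E_M(P_M^kf)\le\sup_{0\le y\le1}y^{2k}(1-y)\le1/k.\tag{4}$$
By (3), $\|P_1^kf\|\le\epsilon+\epsilon\,[CYp^2(k^{-1}+e^{-p})]^{1/2}$. Take $p$ to be a large constant times $\log Y$, and $k$ a large constant times $Yp^2$. ∎

**Remark 2.1 (A dimension-free form).** The dimension enters only through (2). The first inequality of Lemma 2.4 gives $I\le2K+\sqrt{2KG}$, so Proposition 2.1 also holds with $R$ replaced by $1+\sqrt\kappa+G^{1/4}$. For a sequence of convex potentials whose Hessians are uniformly bounded in Hilbert–Schmidt norm, the gain in $J$ stays bounded as $n$ grows.

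## 3 A likelihood that attains the ceiling

In this section and in Appendices E and F, constants may depend on $\zeta$ and $\epsilon$, and $n$ is large. For pCN, $J$ is computed with jump angle zero upon rejection.

**Proposition 3.1 (Linear speed-up and saturation).** *Fix $|\zeta|<1/2$ and $0<\epsilon\le1/10$, and let $R=R(n,n^\zeta)\asymp n^{(1+2\zeta)/8}$. For all large $n$ there is an even $\Phi\in\mathcal F(n,n^\zeta)$ with the following properties, where $q=\exp(C(\log n)^{2/3})$.*

*(a) For every $M\ge1$, both $T_\epsilon(P_M)$ and $1/J(P_M)$ lie between*
$$\frac1q\cdot\frac{R^2}{\min(M,R)}\qquad\text{and}\qquad q\cdot\frac{R^2}{\min(M,R)}.$$

*(b) For pCN with any step size, $T_\epsilon$ and $1/J$ are at least $R^2/q$.*

### 3.1 The construction

Set
$$m=\lfloor n^{1/2+\zeta}\rfloor,\quad r=\lfloor(n-1)/m\rfloor,\quad \lambda=\log n,\quad \omega=m^{1/4},\quad t=\omega/\lambda,\quad\theta_*=\lambda^2/\omega.$$
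Then $\omega\asymp R$. From now on $q$ denotes a factor $\exp(C\lambda^{2/3})$ whose constant may change. We call two angles *separated* if the sine of their difference has absolute value at least $\theta_*$.

In any dimension, let $Q_\theta f(x)=\mathbb E f(x\cos\theta+\nu\sin\theta)$. This operator multiplies Hermite polynomials of degree $j$ by $\cos^j\theta$. Means, norms and inner products of functions on $\mathbb R^m$ refer to the standard Gaussian measure.

The building block is a concave function that decorrelates under a very small rotation. It is a smooth version of the random polytope of Nazarov (2003).

**Lemma 3.1 (A noise-sensitive concave function).** *There is a smooth, even, concave $\psi:\mathbb R^m\to\mathbb R$ with mean zero and variance one such that $\mathbb E_0e^{c|\psi|}\le C$, $|\nabla\psi|\le Ct$, $\nabla^2\psi\succeq-Ct^2\,\mathrm{Id}$, and*
$$0\le\langle\psi,Q_\theta\psi\rangle\le C\lambda^{-4}\qquad\text{whenever }|\sin\theta|\ge\theta_*.$$

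Summing many small copies of $\psi$ reduces the curvature and preserves the correlations. Split the first $mr$ coordinates of $x$ into blocks $x^{(1)},\dots,x^{(r)}\in\mathbb R^m$, and define
$$\Phi(x)=-\eta\sum_{i=1}^r\psi(x^{(i)}),\qquad \eta=s/\sqrt r,\qquad s^2=8\log\omega.\tag{5}$$
This potential is even and convex, and it does not depend on $x_n$. Its Hessian is at most $C\eta t^2\le Cn^\zeta\lambda^{-3/2}\le n^\zeta$.

We use the following expansion repeatedly. If $Z_1,\dots,Z_r$ are independent copies of $Z$ and $\mathbb Ee^{c|Z|/\lambda}\le C$, then
$$\log\mathbb E\exp\Big(\eta\sum_iZ_i\Big)=r\eta\,\mathbb EZ+\tfrac12s^2\operatorname{Var}Z+o(1).\tag{6}$$
Indeed, the Taylor remainder is $O(r\eta^3\lambda^3)$, and $r$ grows as a power of $n$. In particular,
$$h(x)=\eta\sum_i\psi(x^{(i)})-s^2/2+o(1),$$
where the last term is a constant. For $j\le3$ pairwise separated angles, (6) and Lemma 3.1 give
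$$\mathbb E_0\exp\Big(\tfrac12\sum_{i=1}^jH(\theta_i)\Big)=e^{-js^2/4+js^2/8+o(1)}\le2\omega^{-j}.\tag{7}$$

### 3.2 Proof of the speed-up

The following picture guides the proof. Under $\mu$ the value of $h$ is near $s^2/2$, and at that level the ellipse rarely has a distant valid arc, apart from the mirror image of the current one. Short moves take the chain down to $h\approx0$ for about a fraction $1/\omega$ of the time. There the slice covers about a fraction $1/\omega$ of the ellipse, and $M\le\omega$ proposals find a distant arc with probability about $M/\omega$. Multiplying these two quantities suggests the rate in the next lemma.

**Lemma 3.2 (Weak Poincaré inequality).** *For the potential (5), uniformly over $M\ge1$ and measurable $f$ with $|f|\le1$,*
$$\operatorname{Var}_\mu f\le\frac{q\,\omega^2}{\min(M,\omega)}\,\mathcal E_M(f)+o(1).$$

*Proof of Proposition 3.1.* Applying Lemma 3.2 to $P_M^kf$ and using (4) gives
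$$T_\epsilon(P_M)\le q\,\omega^2/\min(M,\omega).\tag{8}$$

We next bound the jump sizes. By (7), $a(\theta)\le2\omega^{-2}$ when $|\sin\theta|\ge\theta_*$. Every pCN chain thus has $J=a(\theta)\sin^2\theta\le\lambda^4/\omega^2$.

For MESS, let $S'$ be the part of $S$ that is separated from $\alpha$, so that $\mathbb E|S'|\le4\pi\omega^{-2}$. In a round with bracket $B$, the expected sum of $\sin^2(\varphi-\alpha)$ over proposals $\varphi\in S'$ is at most $M|B||S'|$. With probability $1/2$, the first proposal lands in the middle half of $B$. Then the step ends or the bracket length is multiplied by at most $3/4$. Given $(\xi,\ell,\alpha)$, the expected sum of all bracket lengths is therefore at most $16\pi$. This gives $J(P_M)\le\theta_*^2+CM\omega^{-2}$. Combining the case $M=1$ with Proposition 2.1(a) also gives $J(P_M)\le q/\omega$. Hence
$$J(P_M)\le q\min(M,\omega)/\omega^2.\tag{9}$$

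Finally, let $P$ be $P_M$ or a pCN kernel, and take $f(x)=(\cos x_n-e^{-1/2})/2$. This function is even and centered, with $|f|\le1$ and $\|f\|>1/5$. For a jump of angle $\theta$,
$$|f(X')-f(X)|\le\tfrac12\big||X'_n|-|X_n|\big|\le\tfrac12|\sin\theta|\,(|X_n|+|\nu_n|).$$
The angle is independent of $(X_n,\nu_n)$, so $\langle f,f-Pf\rangle\le J(P)/2$. By reversibility, with $T=T_\epsilon(P)$,
$$\epsilon\|f\|\ge\langle f,P^Tf\rangle\ge\|f\|^2-TJ(P)/2.$$
Thus $T_\epsilon(P)\ge1/(25J(P))$. Together with (8), (9) and the bound for pCN, this proves both claims. ∎

**Remark 3.1 (Parallel rounds).** The potential (5) is $n$-Lipschitz, so the slice contains all angles within $(H(0)-\ell)/(n|X|+n|\nu|)$ of $\alpha$. Since brackets contract geometrically in mean, a stationary iteration takes $O(\log n)$ rounds on average for every $M$. Charging each iteration its mean number of rounds therefore leaves Proposition 3.1 unchanged.

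## 4 Related work on parallel proposals

The closest results are those of Pozza and Zanella (2024). For reversible schemes that select among $M$ candidates, they bound the gain in spectral gap by $M$. For Gaussian random-walk proposals on smooth, strongly log-concave targets with bounded condition number, they bound the gap by a multiple of $(\log M+\log n)^2/n$. A single proposal already achieves order $1/n$ (Andrieu et al., 2024). The random-walk bound does not cover elliptical proposals. Proposition 3.1 shows that, under our criteria, MESS has no polylogarithmic ceiling on such targets.

Glatt-Holtz et al. (2026) identify infinite-proposal limits of several multiproposal methods. Carigi et al. (2026) obtain mixing rates for multiproposal versions of pCN with bounded Lipschitz potentials. These rates are uniform in the dimension and in $M$, whereas our question is how the rate grows with $M$.

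For ESS, Natarovskii et al. (2021) prove geometric ergodicity, and Hasenpflug et al. (2023) establish reversibility and positivity. Comparisons between implementable and ideal slice samplers through Dirichlet forms and weak Poincaré inequalities are developed by Power et al. (2024). Inequality (3) is a comparison of this kind.

The geometric input comes from Ball (1993) and Nazarov (2003), who showed that the largest Gaussian surface area of a convex set in $\mathbb R^m$ has order $m^{1/4}$. Lemma 3.1 borrows Nazarov's construction and its scaling. When $\kappa=1$, our blocks have dimension about $\sqrt n$, which gives the exponent $1/8$. Reverse log-Sobolev inequalities under a different, low-complexity assumption appear in Eldan and Ledoux (2019). The proof of Lemma 2.4 expands the entropy along a transport map, as in Otto and Villani (2000).

## 5 Concluding remarks

For convex potentials with Hessian at most $n^\zeta$ and $|\zeta|<1/2$, the largest gain of MESS over ESS is $n^{(1+2\zeta)/8+o(1)}$. This holds for the jump size $J$ and, among even potentials, for the mixing time of Definition 2.2. Uniform selection attains the exponent, so neither a distance-informed matrix nor another on-slice search can raise it.

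The extremal likelihood is obtained by a probabilistic argument and has superpolynomially many terms. It describes the limits of the algorithm and is not meant as a statistical model. We do not determine the largest gain in spectral gap, the gain in mixing time for asymmetric potentials or cold starts, or whether (1) is sharp for $\kappa\ge\sqrt n$.

## A Proof of Lemma 2.1

Fix $(\xi,\ell)$. For an interval $B\subset(0,2\pi]$, put $V(B)=|S\cap B|\operatorname{Var}_{S\cap B}F$ and
$$U(B)=\frac1\delta\iint_{(S\cap B)^2}\mathbb I\{|\varphi-\varphi'|\le\delta\}\,|F(\varphi)-F(\varphi')|^2\,d\varphi\,d\varphi'.$$
Intervals with $|S\cap B|=0$ contribute nothing. Centering $F$ shows that $V\ge U/8$. Writing the variance as a double integral shows that $V\ge\delta U/(2|S\cap B|)$.

A round in $B$ succeeds with probability
$$p_B=1-(1-|S\cap B|/|B|)^M\ge\tfrac12\min(1,M|S\cap B|/|B|).$$
Call $B$ *short* if $|B|\le16M\delta$. For a short interval, the three bounds give $p_BV(B)\ge U(B)/64$.

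Now run the procedure for all $\alpha\in S$ at once, starting from $(0,2\pi]$. A short interval is declared a leaf. Any other interval receives $M$ uniform angles. It becomes a leaf if one of them is valid. Otherwise it is cut at these angles, and the pieces are treated in the same way.

Consider $\frac12\int_S\mathbb E[|F(\alpha')-F(\alpha)|^2\mid\xi,\ell,\alpha]\,d\alpha$. In expectation, a short leaf contributes at least $p_BV(B)$ to this integral, and any other leaf contributes $V(B)$. The integral is therefore at least $\frac1{64}\mathbb E\sum_{\rm leaves}U(B)$.

Fix two points of $S$ at distance at most $\delta$. A round in an interval $B$ containing both cuts between them with probability at most $M\delta/|B|$. Each round ends the branch, or multiplies its length by at most $3/4$, with probability at least $1/2$. Thus the branch of either point ends almost surely. For each $j\ge0$, it has on average at most two intervals with $|B|/(16M\delta)\in((4/3)^j,(4/3)^{j+1}]$. The two points end in different leaves with probability at most $\frac2{16}\sum_{j\ge0}(3/4)^j=\frac12$.

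Consequently, $\mathbb E\sum_{\rm leaves}U(B)\ge U((0,2\pi])/2$. Divide by $|S|$ and average over $(\xi,\ell)$. Since $\alpha$ is independent of $(X,\nu,\ell)$,
$$\mathcal E_M(F)\ge\frac1{128\,\delta}\int_{-\delta}^\delta\Big(1-\frac{|\theta|}{2\pi}\Big)b_F(\theta)\,d\theta.\qquad∎$$

## B Proof of Lemma 2.2

Chen (2024, Theorem 1) proves the following. If $g$ is convex and $\int e^{ug}d\gamma<\infty$ for all $u>0$, then $u\mapsto u^{-1}\log\int e^{ug}d\gamma$ is convex on $\mathbb R$. Apply this, for negative $u$, to convex Lipschitz functions increasing to $\Phi$. By dominated convergence,
$$\Lambda(u)=u^{-1}\log\int e^{uh}d\gamma$$
is concave on $(0,\infty)$. Since $\Lambda(1)=0$ and $\Lambda'(1)=K$, we have $\Lambda(u)\le(u-1)K$.

Gaussian hypercontractivity (Nelson, 1973) gives $\mathbb E_0[g(X)g(X_\theta)]\le\|g\|^2_{L^{2u}(\gamma)}$ for $2u=1+|\cos\theta|$. With $g=e^{h/2}$,
$$a(\theta)\le\mathbb E_0e^{(H(0)+H(\theta))/2}\le e^{\Lambda(u)}\le e^{-(1-|\cos\theta|)K/2}\le e^{-K\sin^2\theta/4}.$$

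For the second claim, write $a(\theta)=\int e^y\,\mathbb P_0(H(0)\ge y,H(\theta)\ge y)\,dy$. Expanding $\mathbb I\{h\ge y\}$ in Hermite polynomials shows that $a$ is a power series in $\cos\theta$ with nonnegative coefficients. ∎

## C Proof of Lemma 2.3

The Brascamp–Lieb inequality states that $\operatorname{Var}_\mu g\le\mathbb E\langle(\mathrm{Id}+\nabla^2\Phi)^{-1}\nabla g,\nabla g\rangle$. Applied to functions of $|\nabla\Phi|$, it shows that the law of $|\nabla\Phi(X)|$ has Poincaré constant at most $\kappa^2/(1+\kappa)\le\kappa$. Its centered $L^k$ norm is therefore at most $Ck\sqrt\kappa$. Both facts are in Bakry et al. (2014, Chapter 4). As $H'(0)=-\langle\nabla\Phi(X),\nu\rangle$, for $k\ge2$ we get
$$\sigma_k:=\big(\mathbb E|H'(0)|^k\big)^{1/k}\le C\sqrt k\,(\sqrt I+k\sqrt\kappa).$$

Let $0<u<1$. On $\{\tau\le u\}$, Hölder's inequality gives $1\le u^{k-1}\int_0^\tau|H'|^k$. Also, $e^{H(0)}\le e^{1+H(\theta)}$ on $[0,\tau]$. By shift invariance,
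$$\mathbb P(\tau\le u)\le e\,u^{k-1}\int_0^u\mathbb E_0\big[e^{H(\theta)}|H'(\theta)|^k\big]d\theta=e\,(u\sigma_k)^k.$$
Take $k=2p+2$, and choose the constant in $A$ so that $A\ge\max(2,e\sigma_k)$. Then $\mathbb P(\tau^{-1}>y)\le e^{1-k}(A/y)^k$ for $y\ge A$. Integration bounds the expectation in the lemma by $2e^{1-k}A^2\le A^2e^{-2p}$. ∎

## D Proof of Lemma 2.4

Integration by parts under $\mu$ gives
$$\mathbb E\operatorname{tr}\nabla^2\Phi=I+\mathbb E\langle X,\nabla\Phi\rangle,\qquad \mathbb E\langle X,\nabla\Phi\rangle=n-\mathbb E|X|^2.$$
For $u\ge0$, the map $x\mapsto x+u\nabla\Phi(x)$ is a diffeomorphism. The image of $\mu$ has nonnegative relative entropy with respect to $\gamma$. Using $\log(1+y)\ge y-y^2/2$ for $y\ge0$, we obtain
$$0\le K+\mathbb E\Big[u\langle X,\nabla\Phi\rangle+\tfrac{u^2}2|\nabla\Phi|^2-\log\det(\mathrm{Id}+u\nabla^2\Phi)\Big]\le K-uI+\tfrac{u^2}2(I+G).$$
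Optimizing over $u$ gives $I^2\le2K(I+G)$.

Put $v=\mathbb E|X|^2/n$. Since Gaussians maximize entropy for a given second moment, $K\ge\frac n2(v-1-\log v)$. This implies $n(1-v)\le2\sqrt{nK}$. As the Hessian eigenvalues lie in $[0,\kappa]$,
$$G\le\kappa\,\mathbb E\operatorname{tr}\nabla^2\Phi\le\kappa\big(I+2\sqrt{nK}\big).$$
Thus $I^2\le2(1+\kappa)KI+4\kappa\sqrt n\,K^{3/2}$, and the second claim follows. ∎

## E Proof of Lemma 3.1

Let $N=\lceil te^{t^2/2}\rceil$, and let $d_1,\dots,d_N$ be independent $\mathcal N(0,\mathrm{Id}_m/m)$ vectors. Define
$$w(y)=e^{2t(y-t)}+e^{2t(-y-t)},\qquad\phi(x)=\log\Big(1+\sum_{j=1}^Nw(\langle d_j,x\rangle)\Big).$$
The function $\phi$ is nonnegative, even and convex. Since $\log N=o(m)$, all $|d_j|\le2$ with probability $1-o(1)$. On this event, $|\nabla\phi|\le4t$ and $\nabla^2\phi\preceq16t^2\,\mathrm{Id}$.

In this appendix, $X$ and $\nu$ are standard Gaussian on $\mathbb R^m$, and $\mathbb E$ also averages over $d=(d_j)$. Since $t^4\le m$, the chi-square moment generating function and the Cauchy–Schwarz inequality give
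$$\mathbb E\big[(1+|d_1|^{-1})e^{u|d_1|^2}\big]\le Ce^u\qquad(0\le u\le t^2/2).\tag{E.1}$$

*Tails.* We have $-y^2/(2|d_1|^2)\le-ty+t^2|d_1|^2/2$. By (E.1), the density of $\langle d_1,X\rangle$ at $y=t+u/t$ is at most $Ce^{-t^2/2-u}$ for every real $u$. For nonnegative numbers $y_i$, we have $(1+\sum_iy_i)^{1/4}\le1+\sum_i\min(y_i,y_i^{1/4})$. Therefore
$$\mathbb Ee^{\phi(X)/4}\le1+\frac{CNe^{-t^2/2}}t\int_{\mathbb R}\min(e^{2u},e^{u/2})e^{-u}du\le C.\tag{E.2}$$

*Variance.* By (E.2), $\mathbb P(\phi(X)\le C_0)\ge1/2$ for a constant $C_0\ge1$. The event $|X|^2\ge m$ has probability tending to $1/2$. Given such an $X$, the variables $\langle d_j,X\rangle$ are independent centered Gaussians of variance at least one. By the choice of $N$, one of them exceeds $t+C_0/t$ with probability at least $c$, and then $\phi(X)\ge2C_0$. Thus $\operatorname{Var}\phi(X)\ge c$.

*Covariance.* Let $\bar\phi(x)$ be the mean of $\phi(x)$ over $d$, and fix $x,y\in\mathbb R^m$. In the second factor of $\phi(x)\phi(y)$, replace the $d_j$ one at a time by independent copies. At step $j$, write each factor as its value without the $j$th summand plus an increment. The increment of $\phi(x)$ lies in $[0,\log(1+w(\langle d_j,x\rangle))]$, and likewise for the second factor. Only the expected product of the two increments changes. Hence
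$$\mathbb E[\phi(x)\phi(y)]-\bar\phi(x)\bar\phi(y)\le N\,\mathbb E\big[\log(1+w(\langle d_1,x\rangle))\log(1+w(\langle d_1,y\rangle))\big].$$
Set $(x,y)=(X,X_\theta)$, and use $\log(1+w(u))\le4\sum_\pm e^{t(\pm u-t)/2}$. Integrating over $(X,\nu)$ first and then applying (E.1) bounds the mean of the right side by
$$CN\exp\big(t^2(1+|\cos\theta|)/4-t^2\big)\le Ct\,e^{-t^2\sin^2\theta/8}.$$
This is at most $\lambda^{-4}$ when $|\sin\theta|\ge\theta_*=\lambda/t$.

Next, $\bar\phi(x)=\mathbb E\log(1+\sum_jw(Z_j|x|/\sqrt m))$ for independent standard normals $Z_j$. Since $|w'|\le2tw$ and $\mathbb E\max_j|Z_j|\le Ct$, its Lipschitz constant is at most $Ct^2/\sqrt m=C\lambda^{-2}$. The Gaussian Poincaré inequality gives $\operatorname{Var}\bar\phi(X)\le C\lambda^{-4}$. We conclude that
$$\mathbb E[\phi(X)\phi(X_\theta)]\le(\mathbb E\phi(X))^2+C\lambda^{-4}\qquad(|\sin\theta|\ge\theta_*).\tag{E.3}$$

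*Choice of directions.* Let $\rho_d(\theta)=\operatorname{Cov}(\phi(X),\phi(X_\theta)\mid d)$. As $\phi$ is even, this is a power series in $\cos^2\theta$ with nonnegative coefficients. It therefore suffices to control it at $\theta=\arcsin\theta_*$. There, (E.3) and Jensen's inequality give $\mathbb E\rho_d(\theta)\le C\lambda^{-4}$.

At $\theta=\pi/2$, (E.3) says that $\operatorname{Var}\mathbb E[\phi(X)\mid d]\le C\lambda^{-4}$, so $\mathbb E\rho_d(0)\ge c$. Also, $\mathbb E\rho_d(0)^2\le C$ by (E.2). The Paley–Zygmund inequality shows that $\rho_d(0)\ge c$ with probability at least $c$.

By Markov's inequality with large constants, we can fix $d$ in this event such that all $|d_j|\le2$, $\mathbb E[e^{\phi(X)/4}\mid d]\le C$, and $\rho_d(\arcsin\theta_*)\le C\lambda^{-4}$. Let $\psi$ be $-\phi$, centered and scaled to variance one. ∎

## F Proof of Lemma 3.2

Short moves compare the variance under $\mu$ with the variance under a measure close to the half-tempered posterior. Long moves then control the latter. All error terms below are uniform in $M$ and $f$.

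### F.1 Tilted product measures

Call a function on $\mathbb R^m$ *admissible* if it has mean zero, $L^2$ norm at most $C$ and supremum norm at most $C\lambda$. For admissible $u$, let $\gamma^u$ have density $\prod_i(1+\eta u(x^{(i)}))$ with respect to $\gamma$. Each factor is uniformly $1+o(1)$.

The squared Hellinger distance is subadditive over blocks. Between $\gamma^u$ and $\gamma^{u'}$ it is therefore at most $Cs^2\|u-u'\|^2$. The block density of $\mu$ is $1+\eta\psi+O(\eta^2)$ in $L^2$. Since $s^2=O(\lambda)$, for admissible $u,u'$ we obtain
$$\begin{aligned}\|u-u'\|=O(1/\lambda)&\ \Longrightarrow\ \|\gamma^u-\gamma^{u'}\|_{\rm TV}=o(1),\\ \|u-\psi\|=O(1/\lambda)&\ \Longrightarrow\ \|\gamma^u-\mu\|_{\rm TV}=o(1).\end{aligned}\tag{F.1}$$

Let $\Gamma_\theta$ be the law of $(X,X_\theta)$ under $\mathbb P_0$. For admissible $\chi_1,\chi_2$, put $\chi(x,y)=\chi_1(x)+\chi_2(y)$. Let $\Gamma_\theta^\chi$ have density $\prod_i(1+\eta\chi(x^{(i)},y^{(i)}))$ with respect to $\Gamma_\theta$. Its marginals are exactly
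$$\gamma^{\chi_1+Q_\theta\chi_2}\qquad\text{and}\qquad\gamma^{\chi_2+Q_\theta\chi_1}.\tag{F.2}$$

With $\Gamma_\theta^\chi$-probability at least $1-6e^{-\lambda^{1/3}}$, the following hold up to errors $O(\lambda^{2/3})$:
$$\log\frac{d\Gamma_\theta^\chi}{d\Gamma_\theta}=\frac{s^2}2\|\chi\|^2,\qquad h(x)=s^2\big(\langle\chi,\psi_1\rangle-\tfrac12\big),\qquad h(y)=s^2\big(\langle\chi,\psi_2\rangle-\tfrac12\big).\tag{F.3}$$
Here $\psi_1,\psi_2$ denote $\psi$ applied to the first and second argument, and the inner products refer to one block of $\Gamma_\theta$.

To prove (F.3), note that by Taylor expansion the right sides are the means of the left sides, up to $o(1)$. Apply (6) under $\Gamma_\theta^\chi$, with $Z$ equal to $\pm\lambda^{-1/3}$ times $\eta^{-1}\log(1+\eta\chi)$, $\psi_1$ or $\psi_2$. Each centered logarithmic moment generating function is $O(\lambda^{1/3})$, and Chernoff's bound gives the claim.

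### F.2 Short moves

By Lemma 2.1 with $\delta=1/\omega$, there is an angle $\theta\in[\delta/2,\delta]$ with $b_f(\theta)\le C\mathcal E_M(f)$. Put $Q=Q_\theta$ and $k=\lceil4\lambda^4\rceil$. The Hermite expansion gives
$$\|\psi-Q\psi\|^2\le\langle\psi,\psi-Q\psi\rangle\le(1-\cos\theta)\,\mathbb E_0|\nabla\psi|^2\le C\lambda^{-2}.\tag{F.4}$$
Also, $Q^{2k}=Q_{\theta'}$ with $\cos^2\theta'\le e^{-2k\theta^2}\le e^{-2\theta_*^2}\le1-\theta_*^2$. Lemma 3.1 therefore gives $\|Q^k\psi\|^2\le C\lambda^{-4}$.

Clip $\psi$ to $[-\lambda,\lambda]$ and subtract the mean. The result $\psi_0$ satisfies $\|\psi_0-\psi\|\le Ce^{-c\lambda}$. Define
$$v=(\mathrm{Id}-Q^k)\psi_0,\qquad u=\tfrac12(\mathrm{Id}+Q)v,\qquad g=\tfrac12(\mathrm{Id}+Q)\sum_{j=0}^{k-1}Q^j\psi_0.$$
Then $g-Qg=u$. Both $u$ and $v$ are admissible and within $O(1/\lambda)$ of $\psi$ in $L^2$.

Let $L=\lceil\lambda^5\rceil$. For each $\beta=\frac12+\frac{2i-1}{4L}$, $i=1,\dots,L$, take
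$$\chi_1=\frac{\beta v}2+\frac g{4L},\qquad\chi_2=\frac{\beta v}2-\frac g{4L}.$$
These are admissible, since $g/L$ is bounded by $C$ and has $L^2$ norm $O(1/\lambda)$. By (F.2), the marginals of $\Gamma_\theta^\chi$ are $\gamma^{(\beta\pm1/(4L))u}$. We have thus obtained $L$ successive couplings leading from $\gamma^{u/2}$ to $\gamma^u$.

By (F.4), $\chi$ is within $O(1/\lambda)$ of both $\beta\psi_1$ and $\beta\psi_2$ in $L^2$. On the event (F.3), it follows that
$$\frac{d\Gamma_\theta^\chi/d\Gamma_\theta}{\min(e^{h(x)},e^{h(y)})}\le q\,e^{(1-\beta)^2s^2/2}\le q\,e^{s^2/8}=q\omega.$$
Hence
$$\int(f(x)-f(y))^2\,d\Gamma_\theta^\chi\le q\omega\,b_f(\theta)+24e^{-\lambda^{1/3}}.$$
The standard deviations of two coupled variables differ by at most their $L^2$ distance. Summing over the $L$ couplings and using (F.1) gives
$$\operatorname{Var}_\mu f\le2\operatorname{Var}_{\gamma^{u/2}}f+q\omega\,\mathcal E_M(f)+o(1).\tag{F.5}$$

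### F.3 Long moves

Keep the same $u$. Now let $\theta\in[\pi/3,\pi/2]$ and $\chi_1=\chi_2=u/2$. Since $\|Q_\theta\psi\|^2\le\langle\psi,Q_\theta\psi\rangle\le C\lambda^{-4}$, we have $\|Q_\theta u\|=O(1/\lambda)$. The two marginals of $\Gamma_\theta^\chi$ coincide and, by (F.1), are within $o(1)$ of $\gamma^{u/2}$ in total variation.

A Gaussian pair at angle $\theta$ has maximal correlation $\cos\theta\le1/2$. On one block, our density relative to this pair is uniformly $1+o(1)$, so the maximal correlation is at most $2/3$. The maximal correlation of a product of independent pairs is the largest of their maximal correlations (Witsenhausen, 1975). Consequently,
$$\operatorname{Var}_{\gamma^{u/2}}f\le\tfrac32\int(f(x)-f(y))^2\,d\Gamma_\theta^\chi+o(1).\tag{F.6}$$

Here $\|\chi\|^2$, $\langle\chi,\psi_1\rangle$ and $\langle\chi,\psi_2\rangle$ all equal $\frac12+O(1/\lambda)$. By (F.3), for a suitable $z=C\lambda^{2/3}$, the event
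$$\mathcal T_\theta=\big\{d\Gamma_\theta^\chi/d\Gamma_\theta\le e^z\omega^2,\ \ H(0)\ge-z,\ \ H(\theta)\ge-z\big\}$$
has $\Gamma_\theta^\chi$-probability $1-o(1)$, uniformly in $\theta$.

We next show that the slice at these levels is thin. Let $\varrho$ be the fraction of the circle on which $H\ge-z-1$. For the present angles, $(X,X_\theta)$ determines $\nu$ and hence $\varrho$.

To estimate $\mathbb E_0\varrho^3$, draw three independent uniform angles. Keep each one in turn if it is separated from those already kept. Exactly $j$ are kept with probability $O(\theta_*^{3-j})$. By (7) and Markov's inequality, $H\ge-z-1$ at all kept angles with probability at most $q\omega^{-j}$. Thus $\mathbb E_0\varrho^3\le q\omega^{-3}$. By shift invariance, for any $\varrho_0>0$,
$$\int_{\pi/3}^{\pi/2}\Gamma_\theta^\chi(\mathcal T_\theta\cap\{\varrho>\varrho_0\})\,d\theta\le2\pi e^z\omega^2\,\mathbb E_0\big[\varrho^2\,\mathbb I\{\varrho>\varrho_0\}\big]\le\frac q{\omega\varrho_0}.$$
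Choose $\varrho_0=\exp(C\lambda^{2/3})/\omega$ with $C$ large enough that this is $o(1)$.

Given the slice, the first round of $P_M$ moves to each angle of $S$ with density
$$\frac{1-(1-|S|/2\pi)^M}{|S|}\ge c\min(M,2\pi/|S|).$$
On $\mathcal T_\theta\cap\{\varrho\le\varrho_0\}$, every level $\ell\in[-z-1,-z]$ leaves both $X$ and $X_\theta$ on the slice, and $|S|\le2\pi\varrho_0$. Keep only these levels and these first-round moves in $\mathcal E_M(f)$. As levels carry the weight $e^\ell d\ell$ under $\mathbb P_0$,
$$\begin{aligned}\mathcal E_M(f)&\ge ce^{-z}\min(M,1/\varrho_0)\int_{\pi/3}^{\pi/2}\mathbb E_0\big[\mathbb I\{\mathcal T_\theta,\ \varrho\le\varrho_0\}\Delta_\theta^2\big]d\theta\\&\ge\frac{\min(M,\omega)}{q\,\omega^2}\Big(\int_{\pi/3}^{\pi/2}\!\int(f(x)-f(y))^2\,d\Gamma_\theta^\chi\,d\theta-o(1)\Big).\end{aligned}$$
Combining this with (F.6) and (F.5), and using $\omega\le\omega^2/\min(M,\omega)$, proves the lemma. ∎
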